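\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{\bf A Short Proof of the Error Bound for Anderson Acceleration\\ in Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Ermis, Park and Yang for the \emph{fast informed bound} (FIB) method with safeguarded \emph{Anderson acceleration} (AA). Their theorem states that if the discount factor is $\gamma$ and all simulation errors are at most $\varepsilon$, then the lower limit of the residual is at most $\frac{1+\gamma}{1-\gamma}\varepsilon$. We obtain the same bound, under the same hypothesis, from one chain of inequalities that does not involve the fixed point. A residual that stayed above the bound by a fixed margin would switch off the acceleration and then decrease by a fixed amount at every step, which is impossible.
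\end{abstract}

\section{Introduction}

Exact planning in partially observable Markov decision processes (POMDPs) is usually too expensive, so the Bellman equation is often replaced by a smaller fixed-point problem. FIB is one such replacement~\cite{hauskrecht}. Its solution can be sped up by AA~\cite{anderson}, which extrapolates from several past iterates. Since extrapolation may also increase the error, AA is commonly paired with a safeguard that falls back on the plain iteration~\cite{zhang,fu}.

Ermis, Park and Yang~\cite{ermis} applied the regularization and safeguard of Fu, Zhang and Boyd~\cite{fu} to FIB and called the result AA-FIB. Their main theorem bounds the residual when the operator is evaluated by simulation. An earlier bound of this kind, for Douglas--Rachford splitting, is \cite[Theorem~4.4]{fu}, and an entropy-regularized POMDP variant was later analyzed in~\cite{park}.\footnote{Our comparison of proofs is with~\cite{ermis}, which contains the only proof for AA-FIB that we know. We have not examined the proofs of the simulation bounds for the variant in~\cite{park}.}

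The proof in~\cite{ermis} has two branches. If AA is used finitely often, it introduces the fixed point, derives a recursion for the distance to it, passes to the limit, and converts the distance back into a residual. If AA is used infinitely often, it estimates the residual along a subsequence.

Our aim is to replace this with a single descent argument. First, we observe that the negation of the bound both disables the acceleration and forces a uniform decrease of the residual. This removes the fixed point, the distance recursion, the passage to the limit and the conversion. The subsequence estimate shrinks to one sentence, its contrapositive. Second, for completeness, we prove the convergence of the error-free algorithm. Third, two examples show that the constant cannot be lowered for general bounded errors and that one detail of the safeguard is necessary.

Tracking the residual instead of the distance is a known idea. Bellman residual recursions with errors appear in \cite[Appendix~A.2]{scherrer} and \cite[Lemma~5.3]{badger}, and the error-free recursion is applied to the fallback steps of an AA method in \cite[Eq.~(2.3)]{bian}. Our contribution is its use to shorten the proof of the theorem in~\cite{ermis}. No cited result is needed in the proof of that theorem below.

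\section{Background}

\subsection{Partially Observable Markov Decision Processes}

Let $\mathcal S$, $\mathcal A$ and $\mathcal O$ be finite sets of states, actions and observations. Action $a$ in state $s$ earns the reward $r(s,a)$ and leads to $s'$ with probability $T^{s,a}_{s'}$, after which $o$ is observed with probability $\Omega^{s',a}_o$. Rewards are discounted by $\gamma\in(0,1)$. We put $N:=|\mathcal S||\mathcal A|$ and write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$.

\subsection{Fast Informed Bound Method}

For $\alpha=(\alpha_a(s))\in\mathbb R^N$, the FIB operator $F$ and its residual $G$ are
\[
(F\alpha)_a(s):=r(s,a)+\gamma\sum_{o}\max_{a'}\sum_{s'}\Omega^{s',a}_oT^{s,a}_{s'}\alpha_{a'}(s'),
\qquad G(\alpha):=\alpha-F\alpha .
\]
The weights $\Omega^{s',a}_oT^{s,a}_{s'}$ are nonnegative and sum to $1$ over $(o,s')$. Since $|\max_j u_j-\max_j v_j|\le\max_j|u_j-v_j|$, it follows that
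\begin{equation}\label{eq:contr}
\|F\alpha-F\beta\|\le\gamma\|\alpha-\beta\| .
\end{equation}
This is the only property of $F$ that the proofs use.

\subsection{Anderson Acceleration}

Let $z^k$ be the computed value of $F\alpha^k$, and let $g^k:=\alpha^k-z^k$ be the computed residual. A \emph{fixed-point iteration (FPI) step} sets $\alpha^{k+1}:=z^k$.

For a memory size $M_{\max}$, let $S_k$ and $Y_k$ have the columns $\alpha^{j+1}-\alpha^j$ and $g^{j+1}-g^j$, respectively, for $\max(0,k-M_{\max})\le j<k$. An \emph{AA step}, with the regularization of~\cite{fu} and a parameter $\eta>0$, sets
\begin{equation}\label{eq:aa}
\begin{gathered}
\alpha^{k+1}:=z^k-(S_k-Y_k)\xi^k,\\
\xi^k\in\operatorname*{arg\,min}_{\xi}\ \|g^k-Y_k\xi\|_2^2+\eta\big(\|S_k\|_F^2+\|Y_k\|_F^2\big)\|\xi\|_2^2 .
\end{gathered}
\end{equation}
The columns of $S_k-Y_k$ are $z^{j+1}-z^j$, so this is the affine combination of the recent $z^j$ used in~\cite{ermis}.

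\section{Analysis of the Accelerated POMDP Algorithm}

\subsection{Anderson Acceleration for POMDPs}

Fix $D>0$, $\phi>0$ and an integer $N_s\ge1$. AA-FIB starts from any $\alpha^0$, sets $\alpha^1:=z^0$, and uses the thresholds
\[
\tau_i:=D\|g^0\|(i+1)^{-(1+\phi)},\qquad i=0,1,\dots,
\]
which tend to zero. The first safeguarding test takes place at $k=1$. A test at iteration $k$, when $i$ tests have been passed before, proceeds as follows:
\begin{itemize}
\item If $\|g^k\|\le\tau_i$, the test is \emph{passed}. The algorithm takes $N_s$ AA steps and then tests again.
\item Otherwise, it takes one FPI step and then tests again.
\end{itemize}
As the results are asymptotic, no stopping criterion is imposed.

This is the rule described in the text of~\cite{ermis} and used in its proof; the counter $n_{\mathrm{AA}}$ there equals $iN_s$ at each test. The printed pseudocode omits to reset its safeguarding flag after a failed test. Section~\ref{sec:reset} shows that the theorem needs this reset.

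\subsection{Simulation Method}

When the model is unknown, $F$ is replaced by an operator $\hat F$ of the same form, in which $r$, $T$ and $\Omega$ are estimated from simulator samples. Thus
\begin{equation}\label{eq:err}
z^k=\hat F\alpha^k=F\alpha^k+e^k,\qquad\text{and hence}\qquad G(\alpha^k)=g^k+e^k,
\end{equation}
where $e^k$ is the simulation error. We allow any bounded sequence of errors, so the samples may be either reused or redrawn.

\subsection{Error Bound and Convergence}

\begin{theorem}[{\cite[Theorem~1]{ermis}}]\label{thm:main}
If the errors of simulation-based AA-FIB satisfy $\|e^k\|\le\varepsilon$ for all $k\ge0$, then
\[
\liminf_{k\to\infty}\|G(\alpha^k)\|\le B:=\frac{1+\gamma}{1-\gamma}\,\varepsilon .
\]
\end{theorem}

\begin{proof}
Put $\rho_k:=\|G(\alpha^k)\|$. By \eqref{eq:err}, $\rho_k$ and $\|g^k\|$ differ by at most $\varepsilon\le B$.

Suppose that $\rho_k\ge B+\delta$ for some $\delta>0$ and all large $k$. Then $\|g^k\|\ge\delta$ for these $k$, and since $\tau_i\to0$, only finitely many tests are passed. So for all large $k$ we have $\alpha^{k+1}=F\alpha^k+e^k=\alpha^k-g^k$, and \eqref{eq:contr} gives
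\[
\rho_{k+1}=\|e^k+F\alpha^k-F\alpha^{k+1}\|
\le\varepsilon+\gamma\|g^k\|
\le\varepsilon+\gamma(\rho_k+\varepsilon)
=\rho_k-(1-\gamma)(\rho_k-B).
\]
Thus $\rho_k$ eventually drops by at least $(1-\gamma)\delta$ at every step, contradicting $\rho_k\ge0$.
\end{proof}

The proof does not use the formula \eqref{eq:aa} or the rate at which the thresholds vanish.

The accompanying convergence statement in~\cite{ermis} does need \eqref{eq:aa}, because the iterates between two tests must also be controlled. The argument printed there assumes that the distance to the fixed point contracts during AA steps, and does not justify this. We instead bound the size of an AA step, following the approach of \cite[Lemma~4.2]{fu} and \cite[Theorem~1]{park}.

\begin{cor}[{\cite[Corollary~1]{ermis}}]
If $e^k=0$ for all $k$, then $\alpha^k$ converges to the fixed point $\alpha^\star$ of $F$.
\end{cor}

\begin{proof}
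The fixed point exists and is unique by \eqref{eq:contr} and Banach's theorem. Here $\rho_k=\|g^k\|$ and
\[
\|G(z^k)\|=\|F\alpha^k-Fz^k\|\le\gamma\rho_k ,
\]
so an FPI step gives $\rho_{k+1}\le\gamma\rho_k$. For an AA step, comparing $\xi^k$ with $\xi=0$ in \eqref{eq:aa} yields
\[
\|\alpha^{k+1}-z^k\|^2
\le2\big(\|S_k\|_F^2+\|Y_k\|_F^2\big)\|\xi^k\|_2^2
\le\frac2\eta\|g^k\|_2^2\le\frac{2N}{\eta}\rho_k^2 .
\]
Since $G$ is $2$-Lipschitz, such a step gives $\rho_{k+1}\le C\rho_k$, where $C:=1+2\sqrt{2N/\eta}$.

If finitely many tests are passed, then $\rho_k\to0$ geometrically. Otherwise, there are exactly $N_s$ AA steps between the test passed with threshold $\tau_i$ and the next passed test. On that stretch $\rho_k\le C^{N_s}\tau_i$, so again $\rho_k\to0$. Finally, $\|\alpha^k-\alpha^\star\|\le\rho_k+\gamma\|\alpha^k-\alpha^\star\|$, whence $\|\alpha^k-\alpha^\star\|\le\rho_k/(1-\gamma)\to0$.
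\end{proof}

\section{Examples}

The following examples concern the statement of Theorem~\ref{thm:main} and play no part in its proof. Each has one action and one observation.

\subsection{Sharpness of the Constant}

Take two states that swap deterministically, zero rewards, $\varepsilon>0$ and $D<1$. Then $F\alpha=-\gamma\alpha$ for every multiple $\alpha$ of $(1,-1)$. Let $\alpha^0:=\frac{\varepsilon}{1-\gamma}(1,-1)$ and $e^k:=-(1-\gamma)\alpha^k$. By induction, $z^k=-\alpha^k$ and $\|g^k\|=\|g^0\|>\tau_0$, so every test fails and $\alpha^k=(-1)^k\alpha^0$. Hence $\|e^k\|=\varepsilon$ and $\rho_k=B$ for all $k$. No smaller constant therefore follows from the hypothesis $\|e^k\|\le\varepsilon$ alone.

\subsection{Testing Again After a Failure}\label{sec:reset}

Read literally, \cite[Algorithm~1]{ermis} leaves its flag $I_{\mathrm{safeguard}}$ false once a test has been passed. Each later failure is then followed by $N_s$ untested AA steps. The bound can fail under this reading.

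Take $\gamma=5/9$ and three states $0,+,-$. The states $\pm$ are absorbing, with rewards $\pm8$. State $0$ has reward $0$, stays put with probability $9/10$, and moves to each other state with probability $1/20$. On vectors $(x,18,-18)$, the operator $F$ acts as $x\mapsto x/2$. A sample from state $0$ with nine self-transitions and one transition to $\pm$ gives $x\mapsto x/2\pm1$. For such samples, $\varepsilon=1$ and $B=7/2$.

Choose $M_{\max}=N_s=D=1$ and $\eta=8/629$. The literal pseudocode then has the following periodic run, listed by first coordinates:
\[
\begin{array}{c|rrrr}
k \bmod 4&0&1&2&3\\\hline
\alpha^k&14&8&-14&-8\\
e^k&1&-1&-1&1\\
z^k&8&3&-8&-3\\
g^k&6&5&-6&-5
\end{array}
\]
Indeed, the test at $k=1$ is passed because $5\le6$. At every even $k\ge2$ the threshold is below $6$, so the test fails and an FPI step is taken. At every odd $k$ an AA step is taken, untested for $k\ge3$. There $(S_k,Y_k,g^k)=\pm(-6,-1,5)$, so
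\[
\xi^k=\frac{-5}{1+37\eta}=-\frac{17}{5},\qquad \alpha^{k+1}=\pm(3-17)=\mp14 .
\]
Along this sequence of samples, $\rho_k$ alternates between $7$ and $4$, both of which exceed $B$.

\section{Conclusions and Future Work}

The error bound for simulation-based AA-FIB follows from one descent inequality for the residual and the fact that the safeguarding thresholds vanish. The argument gives the full constant of~\cite{ermis} without reference to the FIB solution. Like the original theorem, it controls only the lower limit. A natural next question is the best bound on the upper limit when errors are present and $N_s>1$.

\begin{thebibliography}{9}

\bibitem{hauskrecht} M. Hauskrecht, ``Value-function approximations for partially observable Markov decision processes,'' \emph{J. Artif. Intell. Res.}, vol.~13, pp.~33--94, 2000.

\bibitem{anderson} D. G. Anderson, ``Iterative procedures for nonlinear integral equations,'' \emph{J. ACM}, vol.~12, no.~4, pp.~547--560, 1965.

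\bibitem{zhang} J. Zhang, B. O'Donoghue, and S. Boyd, ``Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations,'' \emph{SIAM J. Optim.}, vol.~30, no.~4, pp.~3170--3197, 2020.

\bibitem{fu} A. Fu, J. Zhang, and S. Boyd, ``Anderson accelerated Douglas--Rachford splitting,'' \emph{SIAM J. Sci. Comput.}, vol.~42, no.~6, pp.~A3560--A3583, 2020.

\bibitem{ermis} M. Ermis, M. Park, and I. Yang, ``On Anderson acceleration for partially observable Markov decision processes,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021. arXiv:2103.15275.

\bibitem{park} M. Park, J. Shin, and I. Yang, ``Anderson acceleration for partially observable Markov decision processes: A maximum entropy approach,'' arXiv:2211.14998, 2022.

\bibitem{scherrer} B. Scherrer, ``Performance bounds for lambda policy iteration and application to the game of Tetris,'' arXiv:0711.0694, 2007.

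\bibitem{badger} K. Badger, J. Huang, and M. Petrik, ``Convergence of fast policy iteration in Markov games and robust MDPs,'' arXiv:2508.06661, 2025.

\bibitem{bian} W. Bian and Z. Li, ``A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems,'' arXiv:2609.28950, 2026.

\end{thebibliography}

\end{document}
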